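# When Sufficient Decrease Hurts Gradient Descent and Variance Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask whether a step that is guaranteed to lower the objective can harm the method into which it is inserted. We study the rescaling step $x\mapsto\theta x$ of Shang et al. If gradient descent is rescaled $K$ times, first after $t$ steps, its worst-case error on smooth convex functions lies between $LR^2/(\sqrt{4t+1}+\sqrt K)^2$ and $LR^2/(4t+K)$, whatever the total number of steps. A single rescaling can therefore destroy the convergence rate. For strongly convex finite sums, periodic rescaling can raise the number of SVRG epochs from $O(1)$ to $\Omega(\sqrt\kappa)$. Moreover, SVRG-SD and SAGA-SD fail to converge on a two-dimensional elastic-net problem, contrary to their stated guarantees. Finally, we show that relocating their proximal step makes both methods converge under every rescaling schedule.

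## 1 Introduction

Variance reduced stochastic gradient methods, such as SVRG [3], Prox-SVRG [4] and SAGA [5], are standard tools for minimizing an average of $n$ smooth convex functions. With condition number $\kappa$, they reduce the error by a constant factor using $O(n+\kappa)$ component gradients. Their individual steps, however, may increase the objective.

Shang, Liu, Cheng, Ng and Yoshida [1] (see also [2]) addressed this with a sufficient decrease step. It multiplies the iterate by a scalar, chosen by minimizing the full objective plus a penalty. They recommend a *partial* version, in which about one iteration in a thousand is rescaled, and they report good results on ridge regression, Lasso and the elastic net.

Such a step looks harmless. It never raises the objective, and it keeps the iterate in the span of the initial point and the past gradients. To our knowledge, no one has asked whether it is harmless: *what does rescaling cost in the worst case, and how does the cost depend on when and how it is used?* Our main contributions are the following.

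- We determine the worst case of gradient descent for every rescaling schedule, up to a factor $2.4$. The leading constant is exact when $K/t\to\infty$. Rescaling every $q$-th step is asymptotically $q$ times slower than always rescaling, and $4q$ times slower than never rescaling.
- Strong convexity protects gradient descent but not SVRG. For every period $q\ge2$, rescaled SVRG can need $\Omega(\sqrt\kappa)$ epochs to halve the error.
- SVRG-SD and SAGA-SD [1] use the rescaled point through a momentum term. We disprove their linear convergence guarantees, for every step size and every momentum weight in $(0,1)$.
- Finally, we give a corrected method with the usual SVRG and SAGA rates under arbitrary inserted descent steps. Without a regularizer, its update coincides with that of [1].

## 2 Preliminary and Related Work

We consider the problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+r(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
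where $r$ is convex and $F$ has a minimizer $x^*$. Given a snapshot $\tilde x$ and a uniformly random index $i_k$, the SVRG estimator is
$$v_k=p_k+\nabla f(\tilde x),\qquad p_k=\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(\tilde x).\tag{2}$$
SAGA keeps one stored point $\phi_i$ per component. It uses $p_k=\nabla f_{i_k}(x_{k-1})-\nabla f_{i_k}(\phi_{i_k})$ and $v_k=p_k+\frac1n\sum_i\nabla f_i(\phi_i)$, and then sets $\phi_{i_k}=x_{k-1}$. Both estimators are exact when $n=1$.

The classical spacer step theorem [6] says that inserting non-increasing steps into a descent method preserves the stationarity of its limit points. It gives no rate. General rates for such methods involve the diameter of the initial sublevel set (see, e.g., [7]), which can be arbitrarily larger than $R=\|x_0-x^*\|$. For plain gradient descent with step size $1/L$, the exact worst case after $N$ steps is $LR^2/(4N+2)$ [8].

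Rescaling at *every* step is known to give $O(1/N)$ rates for greedy methods [9, 10]. The reason is that the gradient at a rescaled point is orthogonal to that point. This idea also underlies Nemirovski's subspace method (see [11]), and our upper bound for gradient descent sharpens it. Scaling only the final iterate can slightly improve the worst case [12]. The closest negative result is [13], where an Armijo-type *step size* rule prevents SVRG from converging. In our examples the step size is constant.

## 3 Variance Reduced SGD with Rescaling

In this section, we recall the coefficient of [1] and describe three ways to use it.

### 3.1 The Sufficient Decrease Coefficient

For a parameter $\zeta\ge0$, let
$$\theta_k\in\arg\min_{\theta\in\mathbb R}\Big\{F(\theta x_{k-1})+\frac\zeta2(1-\theta)^2\|p_k\|^2\Big\},\qquad \hat x_k=\theta_kx_{k-1}.\tag{3}$$
Comparison with $\theta=1$ gives $F(\hat x_k)\le F(x_{k-1})$. The choice in [1] is $\zeta=0.1\eta/(1-L\eta)$, where $\eta$ is the step size. We call the case $\zeta=0$ *exact rescaling*.

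### 3.2 Direct Rescaling

The simplest use of (3) is to move to the rescaled point. Let $r=0$, and fix a schedule $\mathcal K\subseteq\{1,\dots,N-1\}$. *Rescaled gradient descent* starts at $x_0=0$ and sets
$$x_{k+1}=\bar x_k-\tfrac1L\nabla F(\bar x_k),\tag{4}$$
where $\bar x_k$ is an exact rescaling of $x_k$ if $k\in\mathcal K$, and $\bar x_k=x_k$ otherwise.

In *SVRG with period $q$*, each epoch starts at its snapshot and consists of blocks. A block is $q$ SVRG steps followed by an exact rescaling. The next snapshot is the end of a block whose index is chosen independently of the samples, such as the last block or a uniformly random one.

### 3.3 Rescaling through Momentum

Let $\sigma\in(0,1]$ and $\beta=1-\sigma$. For strongly convex problems, SVRG-SD and SAGA-SD start epoch $s$ at $x_0=\hat x_0=\tilde x^{s-1}$ and compute
$$x_k=\operatorname{prox}_{\eta r}(x_{k-1}-\eta v_k)+\beta(\hat x_k-\hat x_{k-1}),\qquad \tilde x^s=\frac1m\sum_{k=1}^m\hat x_k.\tag{5}$$
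The momentum is added after the proximal step. It can therefore push $x_k$ into a region where $r$ is very large.

### 3.4 A Safe Implementation

We instead apply the proximal step to an auxiliary sequence. This is the known averaging form of momentum [14, 15], with the previous iterate replaced by a better point.

> **Algorithm 1** (step size $\gamma=\eta/\sigma$)
>
> **For** $s=1,\dots,S$:
> 1. In the strongly convex (SC) case, or if $s=1$, set $x_0=\hat x_0=z_0=\tilde x^{s-1}$. In the non-strongly convex (NSC) case with $s>1$, keep their last values from the previous epoch.
> 2. Compute $\nabla f(\tilde x^{s-1})$. For SAGA, set every $\phi_i=\tilde x^{s-1}$.
> 3. **For** $k=1,\dots,m$: compute $v_k$, choose any $\hat x_k$ with $F(\hat x_k)\le F(x_{k-1})$, and set
> $$z_k=\operatorname{prox}_{\gamma r}(z_{k-1}-\gamma v_k),\qquad x_k=\sigma z_k+\beta\hat x_k.$$
> 4. Set $\tilde x^s=\frac1m\sum_{k=1}^m\hat x_k$.

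The point $\hat x_k$ may depend on all samples drawn so far, so (3) is allowed on any schedule. When $r=0$, eliminating $z_k$ gives exactly (5).

## 4 Convergence Guarantees and Lower Bounds

In this section, we analyze the three schemes. We write $G=F-F(x^*)$ and use the following assumptions.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** $F$ is $\mu$-strongly convex. We set $\kappa=L/\mu$.

### 4.1 Analysis of Rescaled Gradient Descent

Let $W(N,\mathcal K)$ be the supremum of $G(x_N)$ in (4). The supremum is over all dimensions, all convex $L$-smooth $F$ with $\|x^*\|\le R$, and all runs in which the required line minimizers exist.

**Theorem 1 (NSC).** *Let $\mathcal K\ne\emptyset$, $t=\min\mathcal K$ and $K=|\mathcal K|$. Then*
$$\frac{LR^2}{(\sqrt{4t+1}+\sqrt K)^2}\le W(N,\mathcal K)\le\frac{LR^2}{4t+K}.$$
*The lower bound already holds in dimension two.*

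The proof is given in Appendix A. Neither bound depends on $N$. After the first rescaling, only gradient steps that immediately follow a rescaling contribute to the guarantee. Two special cases follow at once.

**Corollary 1.** *If $\mathcal K=\{1\}$, then $W(N,\mathcal K)\ge LR^2/11$ for every $N\ge2$. If $\mathcal K$ consists of the multiples of a fixed $q$, then $W(N,\mathcal K)=(1+o(1))\,qLR^2/N$ as $N\to\infty$.*

For $q=1000$, the worst case is about $4000$ times that of plain gradient descent.

Shrinking alone cannot cause this loss. The ball of radius $R$ about $x^*$ contains the origin, so it is preserved by gradient steps and by coefficients in $[0,1]$. On that ball $G\le R\|\nabla F\|$, and the usual descent argument gives $G(x_N)\le2LR^2/N$.

### 4.2 Analysis of Rescaled SVRG

Under Assumption 2, every full gradient step multiplies $G$ by at most $1-1/\kappa$, whatever descent steps are inserted. SVRG has no such protection.

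**Theorem 2 (SC).** *Fix $q\ge2$ and $\eta L\in(0,1]$. There is $c>0$ such that, for every even $n$ and all large $\kappa$, some problem on $\mathbb R^2$ satisfying Assumptions 1 and 2, with $r=0$, has a starting point $\tilde x^0\neq x^*$ with the following property. If SVRG with period $q$ runs for at most $c\sqrt\kappa$ epochs and at most $e^{c\sqrt\kappa}$ inner steps, then with probability at least $1/2$,*
$$G(\tilde x^s)\ge\tfrac12G(\tilde x^0)\quad\text{for every }s.$$

The proof is given in Appendix B. Plain SVRG with $\eta=1/(10L)$ halves the expected error in one epoch of length $O(\kappa)$ [3]. At $\kappa=n$, periodic rescaling thus raises the cost from $O(n)$ to $\Omega(n^{3/2})$, even if the rescalings are free.

### 4.3 Analysis of SVRG-SD and SAGA-SD

We take $n=1$, so that both methods use exact gradients.

**Theorem 3.** *Fix $L,\eta>0$ and $\zeta\ge0$, and run SVRG-SD or SAGA-SD as in (3) and (5).*

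*(i) For every $\sigma\in(0,1)$, there is an elastic-net problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 such that, from $\tilde x^0=0$ and for all large $m$,*
$$G(\tilde x^s)\ge\tfrac15G(\tilde x^0)>0\quad\text{for every }s.$$
*With $\theta_k\equiv1$, the same method converges linearly on this problem.*

*(ii) For $\sigma=1/2$, there are a Lasso problem on $\mathbb R^2$ satisfying Assumptions 1 and 2 and a point $\tilde x^0\ne x^*$ such that $G(\tilde x^1)\ge\frac32G(\tilde x^0)$ for all large $m$.*

The proof is given in Appendix C. With $\eta=1/(19L)$ and $\sigma=1/2$, each part contradicts Corollary 1 and Theorem 2 of [1], and Corollary 1 of [2].

The gap in [1] concerns a quantity $\alpha_k$, the ratio of the errors at the proximal point and at $x_{k-1}$. The proof there later treats this ratio as one. In our examples it can be arbitrarily small.

### 4.4 Convergence Analysis of Algorithm 1

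**Theorem 4.** *Suppose Assumption 1 holds and $\gamma L<1/4$.*

*(SC) Under Assumption 2, $\mathbb E\,G(\tilde x^S)\le\rho^SG(\tilde x^0)$, where*
$$\rho_{\rm SVRG}=\frac{\sigma^{-1}+(\gamma\mu)^{-1}+2\gamma Lm}{(1-2\gamma L)m},\qquad \rho_{\rm SAGA}=\frac{\sigma^{-1}+(\gamma\mu)^{-1}+2\gamma Ln}{(1-4\gamma L)m}.$$

*(NSC) With the SVRG estimator,*
$$\mathbb E\,G\Big(\frac1S\sum_{s=1}^S\tilde x^s\Big)\le\frac{(\sigma^{-1}+2\gamma Lm)G(\tilde x^0)+\|\tilde x^0-x^*\|^2/(2\gamma)}{(1-4\gamma L)mS}.$$

The proof is given in Appendix D. For the parameters of [1], $\rho_{\rm SVRG}=4/15+O((1+\kappa)/m)$. For $n=m=1$ and $r=0$, the NSC bound is $O(LR^2/N)$ under every schedule.

Thus, when $r=0$, the momentum term of [1] acts as a safeguard against the losses in Theorems 1 and 2. Algorithm 1 extends this protection to composite problems.

## 5 Conclusion & Future Work

Lowering the objective by rescaling can remove the rate of gradient descent, slow SVRG polynomially, and prevent SVRG-SD from converging. Algorithm 1 avoids all three effects. These are worst-case results. We report no experiments and do not dispute those of [1].

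Several questions remain open. Theorems 1 and 2 use non-quadratic losses, and we do not know whether direct rescaling is safe for least squares. We have no matching upper bound for Theorem 2. For the pure Lasso, we prove failure over one arbitrarily long epoch, but not over all epochs.

---

# Supplementary Materials

## Notations

The norm is Euclidean, $a_+=\max(a,0)$, $a_-=(-a)_+$, and $e_1=(1,0)$. Constants in $O(\cdot)$ may depend on the fixed parameters of the theorem being proved. They never depend on $\epsilon$, $m$ or the iteration index.

## Appendix A: Proof of Theorem 1

Normalize $L=R=1$ and $F(x^*)=0$. The convex $1$-smooth functions are exactly the Moreau envelopes
$$F(x)=\min_z\{P(z)+\tfrac12\|z-x\|^2\}$$
of closed proper convex functions $P$. We have $F\le P$, and the two functions share their minimum and minimizers. A gradient step $x^+=x-\nabla F(x)$ equals $\operatorname{prox}_P(x)$. In particular, $\nabla F(x)\in\partial P(x^+)$ and $P(x^+)\le P(x)$.

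**Lemma 1** ([16, Theorem 4.1]). *After $t$ proximal point steps of unit size, $P(x_t)-P(x^*)\le\|x_0-x^*\|^2/(4t)$.*

**Upper bound.** Let $E_k=P(x_k)$. Lemma 1 gives $E_t\le1/(4t)$, and plain steps do not increase $E_k$.

For $k\in\mathcal K$, the gradient $g=\nabla F(\bar x_k)$ is orthogonal to $x_k$ and $\bar x_k$. Also $g\in\partial P(x_{k+1})$, where $x_{k+1}=\bar x_k-g$. The subgradient inequality at $x_k$ and at $x^*$ gives
$$E_k\ge E_{k+1}+\|g\|^2,\qquad 0\ge E_{k+1}+\langle g,x^*\rangle+\|g\|^2.$$
Hence
$$E_{k+1}\le\min\{E_k,\|g\|\}-\|g\|^2\le E_k-E_k^2,$$
where the last step uses $E_k\le1/2$. Each rescaled step therefore raises $1/E_k$ by at least one. It follows that $F(x_N)\le E_N\le1/(4t+K)$.

**Lower bound.** Set
$$\omega=\sqrt{(4t+1)K},\qquad \delta=\frac1{1+\omega},\qquad R_2^2=\frac1{1+4t\delta},\qquad R_1^2=4t\delta R_2^2.$$
Choose $0<a<b<\delta R_2$ and a small $\tau>0$. For $x=(u,y)$, define
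$$\ell_0=\frac{R_1}{2t}(R_1-u),\qquad \ell_1=a\tau(u-R_1),\qquad \varphi=R_2-y-\tau(u-R_1).$$
Let $F$ be the envelope of $P=\max\{\ell_0,\ell_1,\ell_1+b\varphi\}$. Then $P\ge0$, and $P$ vanishes at the unit vector $x^*=(R_1,R_2)$.

*The first $t$ steps.* At the points $(kR_1/(2t),0)$ with $k\le t$, we have $\ell_0\ge R_1^2/(4t)=\delta R_2^2$. The other two pieces are at most $bR_2+O(\tau)$, which is smaller. Only $\ell_0$ is active, so these points are the iterates. The first rescaling therefore searches the $u$-axis.

*The far region.* For small $\tau$, $P$ is $1$-Lipschitz. So if $u>R_1+1$, then $\ell_0$ is inactive at the proximal point. If also $\varphi<b$, direct computation gives
$$F=\ell_1-\frac{a^2\tau^2}2+\frac{(\varphi+a\tau^2)_+^2}{2(1+\tau^2)}.$$
Use the coordinates $(h,y)$ with $h=\tau u$. This change commutes with rescaling. As $\tau\to0$, $F$ and its first derivatives converge to those of
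$$\Phi(h,y)=ah+\tfrac12(R_2-h-y)_+^2,$$
uniformly on compact subsets of $\{h>0,\ R_2-h-y<b\}$.

A gradient step changes $h$ by $O(\tau^2)$. In the limit, it fixes $h$ and adds $(R_2-h-y)_+$ to $y$.

Now take $h>0$ and $y\ge0$, and put $\pi=h/(h+y)\in(0,1]$. Along the ray through $(h,y)$, $\Phi$ is stationary where
$$R_2-\theta(h+y)=a\pi\in(0,b).$$
Near this point, both $\Phi$ and $F$ are strictly convex along the ray. So $F$ has a nearby stationary point, which by convexity is its unique minimizer on the whole line. There are only $N$ steps, so the iterates converge to those of the limiting maps as $\tau\to0$.

*The limiting recursion.* A rescaling followed by a gradient step produces $h^+=\pi(R_2-a\pi)$ and $h^++y^+=R_2$, with $y^+\ge0$. Further plain steps leave this point fixed. Thus $\chi=a\pi/R_2$ changes only at rescalings, and after $j$ of them it satisfies
$$\chi_0=a/R_2,\qquad \chi_{j+1}=\chi_j-\chi_j^2.$$
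The final error tends to $ah=R_2^2\chi_K$.

Since $1/\chi_{j+1}=1/\chi_j+1/(1-\chi_j)$, we have $1/\chi_K\le1/\chi_0+K/(1-\chi_0)$. Letting $a\uparrow\delta R_2$ yields
$$\frac1W\le(1+4t\delta)\Big(\frac1\delta+\frac K{1-\delta}\Big)=(4t+1+\omega)\Big(1+\frac K\omega\Big)=(\sqrt{4t+1}+\sqrt K)^2.\qquad\blacksquare$$

## Appendix B: Proof of Theorem 2

Normalize $L=3$, so that $\eta\le1/3$, and let $\epsilon^2=3/\kappa$. Write $x=(h,1+w)$. Take $n/2$ copies of each of
$$f_\pm=\tfrac12\big(w\pm\epsilon(h-1)\big)^2+\tfrac12w_+^2.$$
Both are convex and $3$-smooth. Their average is $F=\frac12(w^2+w_+^2+\epsilon^2(h-1)^2)$, so $\mu=\epsilon^2$. With a uniformly random sign $\xi$, an SVRG step is
$$w^+=\psi(w)+\eta\xi\epsilon(\tilde h-h),\qquad h^+=h-\eta\epsilon^2(h-1)-\eta\xi\epsilon(w-\tilde w).\tag{6}$$
Here $\psi(w)=w-\eta(w+w_+)$ is $1$-Lipschitz and positively homogeneous.

A rescaled point satisfies $(w+w_+)(1+w)+\epsilon^2h(h-1)=0$. Consider the ray through a point with $h\in[1.4,2.1]$ and $w=O(\epsilon)$. On this ray, the left side changes sign between $w=-3\epsilon^2$ and $w=0$. The rescaled point therefore satisfies
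$$w=-\epsilon^2h(h-1)+O(\epsilon^4).\tag{7}$$
Let $\tilde x^0$ be such a point with $h=2$. Then $G(\tilde x^0)=\epsilon^2/2+O(\epsilon^4)$.

The next lemma shows that rescaling turns the noise into a drift back toward the snapshot.

**Lemma 2.** *Suppose a block starts with $\tilde h\in[7/4,2]$ and $D=\tilde h-h\in[0,1/4]$, and that its starting point and the snapshot satisfy (7). There are constants $c_0,C>0$ such that, for small $\epsilon$, the value $D'$ at the end of the block satisfies*
$$D'\ge0,\qquad |D'-D|\le C(\epsilon D+\epsilon^2),\qquad \mathbb E D'\le(1-c_0\epsilon)D+C\epsilon^2.$$

*Proof.* Let $(h_j,w_j)$, $0\le j\le q$, be the iterates in the block. Induction in (6) gives $w_j=O(\epsilon D+\epsilon^2)$ and $h_j=h+O(\epsilon^2)$. Hence
$$w_{j+1}=\psi(w_j)+\eta\xi_j\epsilon D+O(\epsilon^3),\qquad h_q=h-q\eta\epsilon^2(h-1)+O(\epsilon^2D+\epsilon^3).\tag{8}$$
The rescaled point $(h',w')$ has $h'=\theta h_q$, where $\theta-1=(w'-w_q)/(1+w_q)$. In particular $h'=h+O(\epsilon)$, so (7) gives $w'=w_0+O(\epsilon^3)$.

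First compare (8) with the recursion without noise. Since $w_0<0$,
$$w_q=(1-\eta)^qw_0+O(\epsilon D+\epsilon^3)\ge w_0-O(\epsilon D+\epsilon^3).$$
Thus $\theta\le1+O(\epsilon D+\epsilon^3)$. As $h\ge3/2$, we get
$$h'\le h-q\eta\epsilon^2/2+O(\epsilon D+\epsilon^3)\le h+D,$$
which proves $D'\ge0$.

Next define $\omega_0=0$ and $\omega_{j+1}=\psi(\omega_j)+\eta\xi_j$. Homogeneity and the Lipschitz property give $w_q=\epsilon D\omega_q+O(\epsilon^2)$. Therefore
$$D'=D(1+\epsilon h\omega_q)+O(\epsilon^2).$$
We have $\mathbb E\omega_{j+1}=(1-\eta)\mathbb E\omega_j-\eta\,\mathbb E(\omega_j)_+$, with $\mathbb E\omega_1=0$ and $\mathbb E(\omega_1)_+=\eta/2$. For $q\ge2$, this gives $\mathbb E\omega_q\le-(1-\eta)^{q-2}\eta^2/2<0$. Since $\omega_q$ is bounded, the other two claims follow. $\square$

**Proof of Theorem 2.** Condition on the indices of the snapshot blocks, and discard the later blocks of each epoch. Call a block *regular* if it and all earlier blocks satisfy the hypothesis of Lemma 2. For the $j$-th block of an epoch, let $\bar D_j$ be its final value of $D$ if it is regular, and zero otherwise. Each epoch starts with $D=0$, so Lemma 2 gives
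$$\mathbb E\bar D_j\le C\epsilon/c_0.\tag{9}$$

Let $\lambda=c_1/\epsilon$ for a small constant $c_1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, a regular block satisfies
$$\mathbb E\,e^{\lambda(D'-D)}\le1+c_1(C\epsilon-c_0D)+c_1^2C^2(D+\epsilon)^2.$$
This is at most one when $D\ge C_1\epsilon$, for a large constant $C_1$. When $D<C_1\epsilon$, we have $e^{\lambda D'}=O(1)$. By induction,
$$\mathbb E\big[e^{\lambda\bar D_j}\mathbf 1\{\text{block }j\text{ is regular}\}\big]=O(j).$$

With $B$ blocks in total, some $\bar D_j$ exceeds $1/4$ with probability $O(B^2e^{-\lambda/4})$. By (9) and Markov's inequality, the final values of $\bar D$ in $S$ epochs sum to more than $1/4$ with probability $O(S\epsilon)$. For small $c$ and large $\kappa$, both probabilities are at most $1/4$.

Outside these two events, induction shows that every block is regular and every snapshot has $\tilde h\ge7/4$. Then $G(\tilde x^s)\ge\frac9{16}\cdot\frac{\epsilon^2}2\ge\frac12G(\tilde x^0)$. $\blacksquare$

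## Appendix C: Proof of Theorem 3

Multiplying $F$ by a constant is equivalent to multiplying $\eta$ and $\zeta$ by it, so we may take $L=2$.

Both examples have a small parameter $\epsilon$ and use coordinates $x=(u,\nu w)$, with $\nu>0$ specified below. Let $X_k$ and $Y_k$ be the $(u,w)$-coordinates of $x_k$ and $\hat x_{k+1}$. Let $T$ be the proximal gradient map in these coordinates. Then (5) reads
$$X_{k+1}=T(X_k)+\beta(Y_k-Y_{k-1}),\qquad Y_{-1}=X_0.\tag{10}$$

In both examples, as long as the iterates stay bounded, the objective in (3) equals
$$\tfrac12(\theta u-1)^2+Q(\theta)+M_1(\theta u)_-+M_2(\theta w)_-\tag{11}$$
up to a positive factor and an additive constant. Here $Q$ is a quadratic with $O(\epsilon)$ coefficients, which includes the penalty, and $M_1,M_2=\Omega(1/\epsilon)$. Hence, for small $\epsilon$ and $X_k=(u,w)$ in a fixed compact subset of $\{u>0,\ w\ne0\}$,
$$Y_k=(1,w/u)+O(\epsilon)\ \text{ if }w>0,\qquad Y_k=0\ \text{ if }w<0.\tag{12}$$
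In the second case, the two kinks in (11) force $\theta=0$ exactly. A slightly negative coordinate thus sends the rescaled point to the origin.

**Proof of (i).** Choose $c\in(\sigma,1)$, with $c<1/2$ if $\sigma<1/2$, and put $g=c-\sigma$. Let
$$f(x)=\tfrac12(a^\top x-b)^2,\qquad r(x)=\lambda\|x\|_1+\tfrac1{2\epsilon}\|x\|^2,$$
where $\lambda=\epsilon^{-3}$, $b=\lambda+1/\epsilon$ and $a=(1,(\lambda+c)/b)$. Then $\|a\|^2\le2$. Take $\nu=\epsilon$. Up to a constant,
$$\epsilon F=\tfrac12\|x-e_1\|^2+\tfrac\epsilon2(a^\top x)^2-c\epsilon^2w+2\epsilon^{-2}u_-+2\epsilon^{-1}w_-.$$
This gives (11). It also gives $\epsilon G=\frac12(u-1)^2+O(\epsilon)$ for bounded $u,w\ge0$. Soft thresholding yields
$$T(u,w)=\big(1,(c-u)_+\big)+O(\epsilon).$$

We first drop the $O(\epsilon)$ terms. If $Y_{k-1}=0$ and $X_k=(1,v)$ with $v>0$, then (10) and (12) give:

| index | $X$ | $Y$ |
|---|---|---|
| $k$ | $(1,\ v)$ | $(1,\ v)$ |
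| $k+1$ | $(1+\beta,\ \beta v)$ | $(1,\ \beta v/(1+\beta))$ |
| $k+2$ | $(1,\ -\beta v/(1+\beta))$ | $0$ |
| $k+3$ | $(\sigma,\ -\beta^2v/(1+\beta))$ | $0$ |
| $k+4$ | $(1,\ g)$ | $(1,\ g)$ |

The iteration therefore enters a cycle of length four. The mean of $Y$ over this cycle is $(1/2,\bar w)$, where
$$\bar w=\frac{g(1+2\beta)}{4(1+\beta)}<\frac g2.$$
The first epoch has $Y_0=0$ and $X_1=(1,c)$, so it enters the cycle.

Now start an epoch at $X_0=(1/2,\bar w)$. Then $Y_0=(1,2\bar w)$ and $X_1=(1+\beta/2,\ (c-\frac12)_++\beta\bar w)$. Write $Y_1=(1,V_1)$, where $V_1>0$. We get $X_2=(1,V_2)$ with
$$V_2=\beta(V_1-2\bar w)=\beta\,\frac{(c-\frac12)_+-2\bar w}{1+\beta/2}.$$

- If $\sigma<1/2$, then $V_2<0$. Hence $X_3=(\sigma,-\beta V_1)$ and $X_4=(1,g)$.
- If $\sigma\ge1/2$, then $c-\frac12\ge g>2\bar w$, so $0<V_2<V_1$. Hence $X_3=(1,\beta(V_2-V_1))$, $X_4=(\sigma,-\beta V_2)$ and $X_5=(1,g)$.

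In both cases the epoch enters the cycle.

We now restore the errors. All signs above are strict. Moreover, in the limiting system the endpoint $(1,g)$ does not change under small perturbations of the starting point, either of the cycle or of the epoch. So every true pass ends within $O(\epsilon)$ of $(1,g)$, with the preceding $Y$ exactly zero. The errors do not accumulate, and the iterates stay bounded.

It follows that an epoch started at $0$, or in a fixed small neighborhood of $(1/2,\bar w)$, outputs $(1/2,\bar w)+O(\epsilon+1/m)$. For small $\epsilon$ and large $m$, this output lies in the same neighborhood. Hence
$$G(\tilde x^s)/G(0)=\tfrac14+O(\epsilon+1/m)\quad\text{for all }s\ge1.$$

Finally, let $\theta_k\equiv1$. In the original coordinates, the proximal gradient map is $O(\epsilon)$-Lipschitz and fixes $x^*$. So $d_k=x_k-x^*$ satisfies $d_{k+1}=\beta(d_k-d_{k-1})+O(\epsilon\|d_k\|)$. The linear recursion has characteristic roots of modulus $\sqrt\beta<1$. Thus $d_k$ decays geometrically, and each epoch multiplies the distance to $x^*$ by $O(1/m)$.

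**Proof of (ii).** Let $\lambda=\epsilon^{-2}$, $r=\lambda\|\cdot\|_1$, and
$$f(x)=\frac\epsilon2(x-e_1)^\top\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}(x-e_1)-\big\langle(\lambda,\ \lambda-\epsilon^2/4),\,x\big\rangle.$$
This is a strictly convex quadratic, so $F$ is a Lasso objective up to a constant. Its minimizer is $e_1$.

Take $\nu=\eta\epsilon^2$. Dividing (3) by $\epsilon$ gives (11), and $G/\epsilon=\frac12(u-1)^2+O(\epsilon)$ for bounded $u,w\ge0$. For $u$ bounded away from zero,
$$T(u,w)=\Big(u+\eta\epsilon(1-u)+O(\epsilon^4),\ \big(w+\tfrac34-u\big)_++O(\epsilon)\Big).$$

Let $z_k$ be the first coordinate of $X_k-Y_{k-1}/2$. By (10),
$$z_{k+1}=z_k+\eta\epsilon(1-u_k)+O(\epsilon^4).$$
Suppose $Y_{k-1}=0$ and $X_k=(z,v)$, with $z\in[0.64,0.71]$ and $v\in[0.01,0.12]$. Put
$$g=\tfrac34-z,\qquad B=\frac1{1+2z},\qquad v'=v+g+\frac v{2z}.$$
Then $g\in[0.04,0.11]$, $B<1/2$ and $v'<0.33<\frac12-g$. Up to $O(\epsilon)$, the next five iterates are
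$$(z+\tfrac12,\ v'),\quad(z+\tfrac12,\ Bg),\quad(z+\tfrac12,\ B(Bg-v')),\quad(z,\ -B^2g),\quad(z,\ (1-B^2)g).$$
Exactly the third and fourth have $w<0$. The new value of $v$ lies in $[0.01,0.12]$. The value of $z$ changes by $\eta\epsilon(3.5-5z+O(\epsilon))$, so it stays in $[0.64,0.71]$. The pattern therefore repeats for the whole epoch.

Start from $X_0=(1.3,0.13)$. Up to $O(\epsilon)$, we get $X_1=(1.15,-0.015)$, $X_2=(0.65,-0.05)$ and $X_3=(0.65,0.05)$, where the pattern begins. Two of every five rescaled points vanish, so $\tilde x^1$ has $u=3/5+O(\epsilon+1/m)$. Hence
$$G(\tilde x^1)/G(\tilde x^0)=\tfrac{16}9+O(\epsilon+1/m).\qquad\blacksquare$$

## Appendix D: Proof of Theorem 4

Subtract $\langle\nabla f(x^*),\cdot\rangle$ from every $f_i$, and add it to $r$. This changes neither $F$ nor the iterates. After subtracting constants, $f$ and $r$ are nonnegative and vanish at $x^*$, and $G=f+r$.

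Let $d_k=\|z_k-x^*\|^2$. The optimality condition of the proximal step and Young's inequality give
$$\langle v_k,z_{k-1}-x^*\rangle+r(z_k)\le\frac{d_{k-1}-d_k}{2\gamma}+\frac\gamma2\|v_k\|^2.\tag{13}$$
We have $x_j=\sigma z_j+\beta\hat x_j$, and so $\sigma(z_j-x^*)=\sigma(x_j-x^*)+\beta(x_j-\hat x_j)$. Convexity of $f$ and $r$ then gives
$$\sigma\big[\langle\nabla f(x_j),z_j-x^*\rangle+r(z_j)\big]\ge G(x_j)-\beta G(\hat x_j).\tag{14}$$

Consider $J$ consecutive steps from $x_0=\hat x_0=z_0$, and let $A=\sum_{j<J}\mathbb E\,G(x_j)$. The choice of $\hat x_j$ implies $\sum_{j<J}\mathbb E\,G(\hat x_j)\le G(x_0)+A$. Sum (13), take expectations and apply (14). Since $v_k$ is unbiased, $r(z_J)\ge0$ and $r(z_0)\le G(x_0)$, we obtain
$$A\le\frac{G(x_0)}\sigma+\frac{d_0}{2\gamma}+\frac\gamma2\sum_{k=1}^J\mathbb E\|v_k\|^2.\tag{15}$$

The variance bound is the standard one [3, 5]. Let $D_i(x)=f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle$, whose average over $i$ is $f(x)$. We have $\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2LD_i(x)$. Conditionally on the past, this gives
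$$\mathbb E\|v_k\|^2\le4L\big(G(x_{k-1})+H_{k-1}\big),\tag{16}$$
where $H_{k-1}=G(\tilde x)$ for SVRG and $H_{k-1}=\frac1n\sum_iD_i(\phi_i)$ for SAGA. In every epoch, convexity also gives
$$G(\tilde x^s)\le\frac1m\sum_{k=1}^mG(\hat x_k)\le\frac1m\sum_{j<m}G(x_j).\tag{17}$$

*SC case.* Condition on the start of an epoch and take $J=m$. Strong convexity gives $d_0\le2G(x_0)/\mu$.

For SVRG, $\sum_kH_{k-1}=mG(x_0)$. For SAGA, $\mathbb EH_k=(1-\frac1n)\mathbb EH_{k-1}+\frac1n\mathbb Ef(x_{k-1})$, so $\sum_k\mathbb EH_{k-1}\le nG(x_0)+A$. Substituting these into (15) and (16), and then using (17), gives the two stated values of $\rho$.

*NSC case.* Number the steps of all epochs consecutively and take $J=mS$. By (17), $\sum_k\mathbb EH_{k-1}\le mG(\tilde x^0)+A$. Hence
$$(1-4\gamma L)A\le(\sigma^{-1}+2\gamma Lm)G(\tilde x^0)+\frac{d_0}{2\gamma}.$$
By (17) and convexity, the expected error of the averaged snapshots is at most $A/(mS)$. $\blacksquare$

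## References

[1] F. Shang, Y. Liu, J. Cheng, K. K. W. Ng, Y. Yoshida. Guaranteed sufficient decrease for variance reduced stochastic gradient descent. arXiv:1703.06807, 2017.

[2] F. Shang, Y. Liu, K. Zhou, J. Cheng, K. K. W. Ng, Y. Yoshida. Guaranteed sufficient decrease for stochastic variance reduced gradient optimization. *AISTATS*, 2018.

[3] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[4] L. Xiao, T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM J. Optim.*, 2014.

[5] A. Defazio, F. Bach, S. Lacoste-Julien. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NIPS*, 2014.

[6] D. P. Bertsekas. *Nonlinear Programming*, 2nd edition. Athena Scientific, 1999.

[7] A. Mishkin, A. Bietti, R. M. Gower. Level set teleportation: An optimization perspective. arXiv:2403.03362, 2024.

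[8] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. *Math. Program.*, 2014.

[9] G. Petrova. Rescaled pure greedy algorithm for Hilbert and Banach spaces. *Appl. Comput. Harmon. Anal.*, 2016.

[10] Z. Gao, G. Petrova. Rescaled pure greedy algorithm for convex optimization. *Calcolo*, 2019.

[11] G. Narkiss, M. Zibulevsky. Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion, 2005.

[12] A. Luner, B. Grimmer. On averaging and extrapolation for gradient descent. arXiv:2402.12493, 2024.

[13] B. Dubois-Taine, S. Vaswani, R. Babanezhad, M. Schmidt, S. Lacoste-Julien. SVRG meets AdaGrad: Painless variance reduction. arXiv:2102.09645, 2021.

[14] Y. Nesterov, V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *J. Optim. Theory Appl.*, 2015.

[15] O. Sebbouh, R. M. Gower, A. Defazio. Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*, 2021.

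[16] A. B. Taylor, J. M. Hendrickx, F. Glineur. Exact worst-case performance of first-order methods for composite convex optimization. *SIAM J. Optim.*, 2017.
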